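# Combinatorial Market Making Without Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanson's logarithmic market scoring rule (LMSR) is truthful, admits no arbitrage, and loses at most $b\ln|\Omega|$ on an outcome space $\Omega$. Operating it is #P-hard even for very simple combinatorial bets. We construct a market scoring rule that has all three guarantees, accepts bets on arbitrary Boolean circuits, and is settled in randomized polynomial time. Its payoffs equal those of LMSR, up to any inverse-polynomial error, whenever the standard local Markov chain mixes rapidly on the market's distribution and its conditionals. The economic guarantees hold whether or not the chain mixes, because running the chain from the realized outcome is the exact optimum of a decision problem. We also show that agreement with LMSR cannot extend to every efficiently approximable state. For subset betting, our rule agrees on all positions of $O(b\log n)$ shares, and no efficient truthful rule with polynomially bounded scores can go further unless NP = RP.

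## 1 Introduction

A combinatorial prediction market lets traders bet on properties of a complicated outcome, such as the finishing order of $n$ horses or the results of $n$ elections. Hanson's LMSR [14] is the standard design. It maintains one joint distribution over the outcomes, and each bet reweights that distribution. A myopic trader does best by moving the distribution to her belief, no trade is a sure win, and the subsidy is logarithmic in the number of outcomes.

Chen, Fortnow, Lambert, Pennock, and Wortman [5] proved that LMSR is #P-hard to operate for subset bets, for pair bets, and for Boolean bets on two events. The natural response is to estimate prices by sampling. But traders control the distribution being sampled, and they can steer it to a state where the sampler fails. The guarantees of LMSR then fail too. One would like a market that behaves as LMSR when sampling works and remains sound when it does not.

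We construct such a market. Its states and trades are those of LMSR, and any Boolean circuit may serve as a security. At every state, it has the following properties.

- Payments are computed in randomized polynomial time, without bias.
- The market is strictly proper, path independent, and free of arbitrage.
- The worst-case loss is at most $b\ln|\Omega|$.

At rapidly mixing states, its payoffs are within $\varepsilon b$ of LMSR's, at a cost polynomial in $1/\varepsilon$. The market maker never tests for mixing. The agreement covers the states used in both of Chen et al.'s permutation reductions. It also covers two-event Boolean betting up to the spectral threshold at which approximate sampling becomes NP-hard.

The market uses a resource that a price quote lacks: at settlement, the outcome is known. We start Markov chains there. The difficulty is that the chains depend on the reported distribution, so a trader might misreport in order to influence them. We remove this incentive by finding a loss function whose exact minimizer is the chain's expected output, however slowly the chain mixes. An integral of these losses recovers the logarithmic score when the chain does mix.

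Two things are given up at slowly mixing states. The charge for a bet depends on the outcome, and a trader's loss in an unlikely outcome can be polynomially larger than under LMSR. We show that both are unavoidable unless NP = RP.

## 2 Related work

One line of work keeps LMSR and restricts the bets, for example to tournaments [6] or geometric ranges [16]. Moshrefi et al. [24] maintain low-order books for parlays. Chen, Goel, and Pennock [6] and Xia and Pennock [28] study Monte Carlo pricing, where the quality of the market depends on the accuracy of the estimates.

A second line changes the cost function. Chen et al. [5] use Sinkhorn balancing for subset betting. They bound its loss, but not its distance from LMSR. Abernethy et al. [1] and Dudík et al. [9] relax the space of prices and accept some arbitrage. Kroer et al. [23] remove arbitrage by solving integer programs.

The nearest precedent is the theory of *local* proper scoring rules, which need no normalizing constant. It includes Besag's pseudolikelihood [3], Hyvärinen's ratio matching [17], and the characterization of Dawid, Lauritzen, and Parry [7]. Such rules already give efficient, proper markets with bounded loss, but they do not approximate LMSR. For instance, the expected log-pseudolikelihood equals the expected log-likelihood only for product distributions. Koehler et al. [22] bound the statistical inefficiency of local rules by factors that grow with a mixing constant. Chains started at an observation appear in contrastive divergence [15], whose update is in general not a gradient [26], and in reverse annealing [4], which estimates the log-likelihood without a guarantee of properness.

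We use several classical ideas. Optimal actions in decision problems define proper scoring rules [12], much as exact optimization over a restricted range gives truthful auctions [25]. Random walks solve quadratic minimization problems [8]. Counting reduces to conditional sampling [20], and entropy is an integral of squared errors [13]. To our knowledge, no earlier scoring rule is exactly proper and efficient on all unnormalized distributions while matching the logarithmic score on the rapidly mixing ones.

## 3 Background

### 3.1 Market Scoring Rules

The outcome space $\Omega$ is either $\{0,1\}^n$ or the set of rankings of $n\ge2$ candidates. A security is a Boolean circuit on $\Omega$. A *state* $q$ is a list of securities with rational numbers of outstanding shares, called *positions*. We write $q(\omega)$ for their total payout in outcome $\omega$, and $|q|$ for the bit length of the list. Given the liquidity parameter $b>0$, the state represents the distribution
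$$p_q(\omega)=e^{(q(\omega)-C(q))/b},\qquad C(q)=b\ln\sum_{x\in\Omega}e^{q(x)/b}.$$
Ratios $p_q(y)/p_q(x)$ are easy to compute, although $C(q)$ is not.

A *market scoring rule* is a function $S(q,\omega)$. The market opens at $q=0$. A trader who moves it from $q$ to $q'$ receives the net payoff $S(q',\omega)-S(q,\omega)$. Equivalently, she collects the payout of her securities and is charged the difference. LMSR is the rule $S(q,\omega)=b\ln p_q(\omega)$, whose charge is $C(q')-C(q)$.

Payoffs telescope, so every such market is path independent. The rule is *proper* if, for all states $q,q'$,
$$\mathbb E_{\omega\sim p_q}S(q',\omega)\le\mathbb E_{\omega\sim p_q}S(q,\omega).$$
It is *strictly proper* if equality forces $p_{q'}=p_q$. Properness makes truthful reporting optimal for a myopic, risk-neutral trader. It also excludes arbitrage, since every trade from $q$ has nonpositive expectation under the full-support distribution $p_q$.

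Suppose that charges come from an outcome-independent cost function $C'$ with $C'(0)=0$. A loss bound $B$ and the absence of arbitrage give
$$\max_\omega q(\omega)-B\le C'(q)\le\max_\omega q(\omega).$$
After scaling $q$, computing $C'$ solves Max-2-SAT for two-event bets and Maximum Acyclic Subgraph for pair bets. This familiar obstruction [1, 23] is why our charges must sometimes depend on the outcome.

### 3.2 Local Markov Chains

A *measure* is a nonnegative vector $\mu$ indexed by $\Omega$, not necessarily normalized. Put
$$\|f\|_\mu^2=\sum_x\mu_xf(x)^2,\qquad \operatorname{Var}_\mu(f)=\min_{c\in\mathbb R}\|f-c\|_\mu^2 .$$
Let $P$ be the symmetric proposal that flips a uniformly random event, or swaps a uniformly random pair of candidates. Barker's chain $K_\mu$ [2] proposes a move from $x$ to $y$ using $P$ and accepts it with probability
$$a_\mu(x,y)=\frac{\mu_y}{\mu_x+\mu_y}.$$
If $\mu_x=\mu_y=0$, set $a_\mu(x,y)=1/2$. The chain is reversible with respect to $\mu$, and its Dirichlet form is
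$$\mathcal E_\mu(f)=\langle f,(I-K_\mu)f\rangle_\mu=\frac12\sum_{x,y}P(x,y)\frac{\mu_x\mu_y}{\mu_x+\mu_y}\big(f(x)-f(y)\big)^2,$$
where pairs of zero mass contribute zero. We say that $\mu$ has *relaxation time at most $\tau$* if $\operatorname{Var}_\mu(f)\le\tau\mathcal E_\mu(f)$ for all $f$.

We use two elementary facts. First, $0\le\mathcal E_\mu(f)\le\|f\|_\mu^2$, so the eigenvalues of $K_\mu$ on the support of $\mu$ are nonnegative. Second, $\operatorname{Var}_\mu$ and $\mathcal E_\mu$ are monotone and homogeneous in $\mu$. Hence multiplying $\mu$ by a positive function whose values differ by a factor of at most $r$ multiplies its relaxation time by at most $r$.

Reveal the outcome in $n$ steps, either event by event or from the winner downward. This gives a tree whose nodes are subsets of $\Omega$. A *branch* $e=(u,v)$ consists of a node $u$ and a child $v$. Each outcome belongs to the parent $u$ of at most $n^2$ branches. For $0<t\le1$, define
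$$w_{e,t}=\mathbf 1_v+t\,\mathbf 1_{u\setminus v}.$$
Multiplying a distribution by $w_{e,t}$ conditions it on $u$ and tilts it toward $v$.

**Definition.** A measure $p$ is *$\tau$-mixing* if $\mathbf 1_up$ has relaxation time at most $\tau$ for every node $u$. It is *strongly $\tau$-mixing* if $w_{e,t}p$ has relaxation time at most $\tau$ for all $e$ and $t$.

**Lemma 1.** *Suppose that $p$ is $\tau$-mixing and that $p(v)/p(u)\ge\alpha$ on every branch with $p(v)>0$. Then $p$ is strongly $(3\tau/\alpha)$-mixing.*

*Proof.* If $p(v)=0$, then $w_{e,t}p$ is a multiple of $\mathbf 1_up$. Otherwise, let $c_u,c_v$ be the means of $f$ under $p$ on $u,v$. Jensen's inequality gives $p(v)(c_v-c_u)^2\le\operatorname{Var}_{\mathbf 1_up}(f)$. Centering $f$ at $c_v$ therefore yields
$$\operatorname{Var}_{w_{e,t}p}(f)\le\operatorname{Var}_{\mathbf 1_vp}(f)+t(1+1/\alpha)\operatorname{Var}_{\mathbf 1_up}(f).$$
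Both $\mathcal E_{\mathbf 1_vp}(f)$ and $t\,\mathcal E_{\mathbf 1_up}(f)$ are at most $\mathcal E_{w_{e,t}p}(f)$. The relaxation time is thus at most $\tau(2+1/\alpha)$. ∎

## 4 A Market Scoring Rule from Markov Chains

### 4.1 A Decision Problem Solved by Sampling

Fix an event $\phi:\Omega\to\{0,1\}$ and a number $T\ge1$. An *action* consists of a forecast $f:\Omega\to\mathbb R$ and a function $a:\Omega^2\to[0,1]$ with $a(x,y)+a(y,x)=1$. Its loss in outcome $x$ is
$$\ell(f,a;x)=\big(\phi(x)-f(x)\big)^2+T\sum_yP(x,y)\,a(x,y)^2\big(f(x)-f(y)\big)^2. \tag{1}$$
The forecast may depend on the outcome, but it pays for varying between neighbors. The function $a$ divides that cost between the two neighbors. No distribution appears in (1).

Let $f_\mu(x)$ be the expected value of $\phi$ after running $K_\mu$ from $x$ for a geometric number of steps with mean $T$:
$$f_\mu=\frac1{T+1}\sum_{k\ge0}\Big(\frac T{T+1}\Big)^kK_\mu^k\phi. \tag{2}$$

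**Lemma 2.** *For every measure $\mu$, the action $(f_\mu,a_\mu)$ minimizes $\sum_x\mu_x\ell(f,a;x)$. The minimum $V(\mu,\phi)$ is at most $\operatorname{Var}_\mu(\phi)$. If $\mu$ has relaxation time at most $\rho$, then*
$$\operatorname{Var}_\mu(\phi)-V(\mu,\phi)\le\min\{1,\rho/T\}\operatorname{Var}_\mu(\phi).$$

*Proof.* Since $P$ is symmetric, the terms for $(x,y)$ and $(y,x)$ can be paired. They satisfy
$$\mu_xa(x,y)^2+\mu_ya(y,x)^2=\frac{\mu_x\mu_y}{\mu_x+\mu_y}+(\mu_x+\mu_y)\big(a(x,y)-a_\mu(x,y)\big)^2. \tag{3}$$
Thus $a_\mu$ is optimal for every $f$, and the remaining objective is
$$\|\phi-f\|_\mu^2+T\mathcal E_\mu(f).$$
This convex quadratic is minimized by a solution of $f+T(I-K_\mu)f=\phi$, and (2) is such a solution.

Constant forecasts show that $V\le\operatorname{Var}_\mu(\phi)$. For the last claim, the triangle inequality and Cauchy–Schwarz give
$$\operatorname{Var}_\mu(\phi)\le\Big(\|\phi-f_\mu\|_\mu+\sqrt{\rho\,\mathcal E_\mu(f_\mu)}\Big)^2\le(1+\rho/T)\,V .\qquad∎$$

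Write $\ell_{\mu,\phi}(x)=\ell(f_\mu,a_\mu;x)$. This quantity lies in $[0,T+1]$ and is unchanged when $\mu$ is rescaled.

### 4.2 The Rule and Its Guarantees

Before opening, the market maker chooses a mixing budget $\tau\ge n^2$ and an accuracy $\varepsilon\in(0,1)$, both rational. Set
$$\Lambda=\Big\lceil\tau+\ln\frac{300\tau}{\varepsilon^2}\Big\rceil,\qquad\delta=e^{-\Lambda},\qquad T=\Big\lceil\frac{10^6\tau^3\Lambda^3}{\varepsilon^4}\Big\rceil,\qquad\eta=\frac\varepsilon{4\tau}.$$
For a measure $p$, define the penalty
$$s_1(p,x)=\sum_{e=(u,v)}\int_\delta^1w_{e,t}(x)\,\ell_{w_{e,t}p,\mathbf 1_v}(x)\,\frac{dt}t. \tag{4}$$
To obtain strictness, we add a small ratio-matching term [17]:
$$s_0(p,x)=\sum_yP_0(x,y)\,a_p(x,y)^2,\qquad P_0(x,y)=\tfrac12P(x,y)+\tfrac1{2|\Omega|}.$$
Our market scoring rule is
$$S(q,\omega)=-b\big[(1-\eta)s_1(p_q,\omega)+\eta s_0(p_q,\omega)\big]. \tag{5}$$

Let
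$$\widetilde H(p)=\sum_xp_xs_1(p,x)=\sum_e\int_\delta^1V(w_{e,t}p,\mathbf 1_v)\frac{dt}t.$$
The weights $w_{e,t}$ do not depend on the report. Applying Lemma 2 to each measure $w_{e,t}\pi$ therefore gives, for all measures $\pi$ and $p$,
$$\sum_x\pi_xs_1(p,x)\ge\widetilde H(\pi). \tag{6}$$
We next compare $\widetilde H$ with the entropy $H(p)=\sum_xp_x\ln(p(\Omega)/p_x)$.

**Lemma 3.** *Every measure satisfies $\widetilde H(p)\le H(p)$. If $p$ is $\rho$-mixing, then*
$$H(p)-\widetilde H(p)\le n^2\big(\delta+2\sqrt{\rho/T}\big)\,p(\Omega).$$

*Proof.* On a branch with $p(u)>0$,
$$\frac1t\operatorname{Var}_{w_{e,t}p}(\mathbf 1_v)=\frac{p(v)\,p(u\setminus v)}{p(v)+t\,p(u\setminus v)}\le p(u).$$
The integral of the left side over $0<t\le1$ is $p(v)\ln(p(u)/p(v))$. By the chain rule, these integrals sum to $H(p)$. The first claim follows from $V\le\operatorname{Var}$.

If $p$ is $\rho$-mixing, then $w_{e,t}p$ has relaxation time at most $\rho/t$. By Lemma 2, the branch contributes at most
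$$p(u)\Big(\delta+\int_0^1\min\Big\{1,\frac\rho{tT}\Big\}dt\Big)\le p(u)\big(\delta+2\sqrt{\rho/T}\big)$$
to $H-\widetilde H$, where we used $\min\{1,z\}\le\sqrt z$. Finally, $\sum_ep(u)\le n^2p(\Omega)$. ∎

**Theorem 4.** *The rule (5) has the following properties at all states, with no assumption about mixing.*

1. *It is strictly proper, and hence free of arbitrage. A trader who moves the market from $q$ to her belief $\pi$ expects a profit of at least $\frac{b\eta}8\|\pi K_{p_q}-\pi\|_1^2$.*
2. *For every sequence of trades and every outcome, the market maker loses at most $b\ln|\Omega|$.*
3. *The score satisfies $|S|\le b\cdot\mathrm{poly}(\tau,1/\varepsilon)$. It has an unbiased estimator that runs in expected time $\mathrm{poly}(|q|,\tau,1/\varepsilon)$ and is within $\varepsilon b$ of $S(q,\omega)$ with probability at least $1-2^{-n}$.*

*Proof.* (1) The $s_1$ term is proper by (6). For $p=p_q$, identity (3) gives
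$$G:=\mathbb E_\pi\big[s_0(p,\cdot)-s_0(\pi,\cdot)\big]=\frac12\sum_{x,y}P_0(x,y)(\pi_x+\pi_y)\big(a_p(x,y)-a_\pi(x,y)\big)^2.$$
Since $P_0$ is positive, $G=0$ only if $\pi=p$. Moreover,
$$\pi_xa_p(x,y)-\pi_ya_p(y,x)=(\pi_x+\pi_y)\big(a_p(x,y)-a_\pi(x,y)\big).$$
The absolute values of the left side, summed with weights $P(x,y)$, bound $\|\pi K_p-\pi\|_1$. Cauchy–Schwarz and $P\le2P_0$ then give $\|\pi K_p-\pi\|_1^2\le8G$.

(2) If $q$ is the final state, the loss is $S(q,\omega)-S(0,\omega)\le-S(0,\omega)$. Negating events, or relabeling candidates, acts transitively on $\Omega$ and preserves both $P$ and the tree. Hence $s_1(p_0,\cdot)$ is constant for the uniform distribution $p_0$. Its value is $\widetilde H(p_0)\le\ln|\Omega|$. Also $s_0(p_0,\cdot)=1/4\le\ln|\Omega|$.

(3) Only the at most $n^2$ branches with $\omega\in u$ contribute to (4). For each, draw $\ln t$ uniformly from $[-\Lambda,0]$ and draw $y\sim P(\omega,\cdot)$. Put $\mu=w_{e,t}p_q$ and $\phi=\mathbf 1_v$. Make four independent runs of $K_\mu$ as in (2), two from $\omega$ and two from $y$. Let $F_1,F_2$ and $F_1',F_2'$ be the final values of $\phi$. Then
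$$\Lambda w_{e,t}(\omega)\Big[(\phi(\omega)-F_1)(\phi(\omega)-F_2)+Ta_\mu(\omega,y)^2(F_1-F_1')(F_2-F_2')\Big]$$
is an unbiased estimate of the branch's term, with magnitude at most $\Lambda(T+1)$. One draw from $P_0$ estimates $s_0$.

Each step needs only two evaluations of $q$. The real factors $w_{e,t}$ and $a_\mu^2$ can be replaced by independent coins, and all coins can be sampled exactly by generating bits as needed. Averaging polynomially many estimates and applying Hoeffding's inequality finishes the proof. ∎

At settlement, the market maker draws one estimate for each state visited, so the payments still telescope. Unbiasedness preserves parts 1 and 2 exactly in expectation over its coins. The realized loss exceeds $b\ln|\Omega|+2\varepsilon b$ with probability at most $2^{1-n}$, regardless of the number of trades.

## 5 Relationship to LMSR

### 5.1 Agreement Outcome by Outcome

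**Theorem 5.** *If $p_q$ is strongly $\tau$-mixing, then every outcome with $p_q(\omega)\ge e^{-\tau}$ satisfies*
$$|S(q,\omega)-b\ln p_q(\omega)|\le\varepsilon b.$$

*Proof.* Write $p=p_q$. For a branch with $\omega\in u$, let $\alpha=p(v)/p(u)$. The probability of $v$ under the normalized measure $w_{e,t}p$ is
$$m_{e,t}=\frac\alpha{\alpha+t(1-\alpha)}.$$

We first evaluate the penalty of a perfect sampler. Direct integration gives
$$\int_0^1(1-m_{e,t})^2\frac{dt}t=\ln\frac1\alpha-(1-\alpha),\qquad\int_0^1m_{e,t}^2\,dt=\alpha.$$
The first formula applies to the child containing $\omega$, and the second to its siblings. The siblings' contributions cancel the term $-(1-\alpha)$. Summing along the path to $\omega$,
$$\sum_e\int_0^1w_{e,t}(\omega)\big(\mathbf 1_v(\omega)-m_{e,t}\big)^2\frac{dt}t=\ln\frac1{p(\omega)}. \tag{7}$$
Including the factor $1/t$, each integrand is at most $1/\alpha\le1/p(\omega)$ if $\omega\in v$, and at most 1 otherwise. Omitting $t<\delta$ therefore changes (7) by at most $n^2\delta e^\tau\le\varepsilon/4$.

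Now fix $e$ and $t\ge\delta$. Let $\mu$ be $w_{e,t}p$ normalized, and put $\phi=\mathbf 1_v$ and $m=m_{e,t}$. For $\mu_x>0$, the relaxation bound gives
$$|K_\mu^k\phi(x)-m|\le\min\{1,\mu_x^{-1/2}e^{-k/\tau}\}.$$
Summing over $k$ in (2), we obtain
$$|f_\mu(x)-m|\le\frac\tau T\Big(2+\ln\frac1{\mu_x}\Big).$$
We have $\mu_\omega\ge\delta p(\omega)\ge\delta^2$. For each $y$ with $\mu_y>0$, we also have $a_\mu(\omega,y)\ln(\mu_\omega/\mu_y)\le1$. With $D=3\tau\Lambda$, it follows that
$$|f_\mu(\omega)-m|\le D/T,\qquad a_\mu(\omega,y)\,|f_\mu(y)-m|\le D/T.$$
The second bound is trivial when $\mu_y=0$. Substituting into (1),
$$\big|\ell_{\mu,\phi}(\omega)-(\phi(\omega)-m)^2\big|\le\frac{2D}T+\frac{4D^2}T\le\frac{6D^2}T.$$
After integration and summation over branches, these errors total at most $6n^2\Lambda D^2/T\le\varepsilon/4$. Hence $|s_1(p,\omega)+\ln p(\omega)|\le\varepsilon/2$. Mixing in $s_0$ adds an error of at most $\eta(1+\tau)\le\varepsilon/2$. ∎

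**Corollary 6.** *Call a state regular if it is strongly $\tau$-mixing and gives every outcome probability at least $e^{-\tau}$. A trade between regular states is charged its LMSR cost to within $2\varepsilon b$, in every outcome. A trader who moves a regular state $q$ to her belief $\pi$, whether or not $\pi$ mixes, expects at least her LMSR profit $b\,\mathrm{KL}(\pi\|p_q)$ minus $2\varepsilon b$.*

*Proof.* The first claim is immediate. For the second, her expected score at $\pi$ is at least $-b(H(\pi)+\eta)$ by Lemma 3. Her expected score at $q$ is at most $b\,\mathbb E_\pi\ln p_q+\varepsilon b$. ∎

### 5.2 Agreement for Mixtures

Ordinary mixing suffices for agreement on average. More generally, the state may be a mixture of mixing components that are unknown to the market maker. The error is then controlled by how much the outcome reveals about its component.

**Theorem 7.** *Suppose that $p_q$ is a finite mixture of $\tau$-mixing distributions. Let $\mathcal I$ be the mutual information between the outcome and the component. Then*
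$$\mathbb E_{\omega\sim p_q}|S(q,\omega)-b\ln p_q(\omega)|\le b\big(\varepsilon+3\sqrt{\mathcal I}+3\mathcal I\big).$$
*In particular, the error is at most $\varepsilon b$ if $p_q$ is itself $\tau$-mixing.*

*Proof.* Write $p=p_q=\sum_jp_j$, with the mixture weights absorbed into the measures $p_j$. Then $\mathcal I=H(p)-\sum_jH(p_j)$. Let $\Delta(x)=s_1(p,x)+\ln p_x$. Lemma 3 gives $\mathbb E_p\Delta\le0$.

For $0<\theta\le1/2$, put $h=1-\theta\operatorname{sign}\Delta$. Each measure $hp_j$ is $3\tau$-mixing. Inequality (6) and Lemma 3 give
$$\mathbb E_p[h\,s_1(p,\cdot)]\ge\sum_j\widetilde H(hp_j)\ge\sum_jH(hp_j)-\tfrac32\kappa_0,$$
where $\kappa_0=n^2(\delta+2\sqrt{3\tau/T})\le\varepsilon^2/150$.

Multiplication by $h$ leaves unchanged the posterior $r_x(j)=p_j(x)/p(x)$ of the component. By the variational formula for mutual information, with $\nu$ ranging over distributions on components,
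$$H(hp)-\sum_jH(hp_j)=\min_\nu\sum_xh_xp_x\,\mathrm{KL}(r_x\|\nu)\le\tfrac32\mathcal I.$$
We also have
$$\mathbb E_p\Big[h\ln\frac1p\Big]-H(hp)=\mathbb E_p\Big[h\ln\frac h{\mathbb E_ph}\Big]\le\mathbb E_p[h\ln h-h+1]\le\theta^2.$$
With $\kappa=\mathcal I+\kappa_0$, the three displays give $\mathbb E_p[h\Delta]\ge-\theta^2-\frac32\kappa$. Since $\mathbb E_p[h\Delta]\le-\theta\,\mathbb E_p|\Delta|$, choosing $\theta=\min\{1/2,\sqrt\kappa\}$ yields
$$\mathbb E_p|\Delta|\le3\sqrt\kappa+3\kappa\le3\sqrt{\mathcal I}+3\mathcal I+\varepsilon/2.$$
The $s_0$ term adds at most $\eta(1+\ln|\Omega|)\le\varepsilon/2$. ∎

Point masses are $\tau$-mixing. So if a $\tau$-mixing distribution is contaminated by an arbitrary distribution of weight $\xi\le1/2$, the theorem applies with $\mathcal I=O(\xi\ln(|\Omega|/\xi))$.

## 6 Permutation and Boolean Betting

We now apply these results to the three languages studied in [5]. In each case, the market continues to accept all other circuit bets.

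### 6.1 Subset Betting

The security $\langle i|j\rangle$ pays \$1 if candidate $i$ finishes in position $j$. Subset bets are sums of these securities.

**Corollary 8.** *Suppose that $q$ consists of subset bets with $0\le q_{i,j}\le b\ln R$. If $\tau\ge3n^6R^6$, then $|S(q,\sigma)-b\ln p_q(\sigma)|\le\varepsilon b$ for every ranking $\sigma$.*

*Proof.* The probability of $\sigma$ is proportional to $\prod_iA_{i,\sigma(i)}$, with $1\le A_{i,j}\le R$. Conditioning on a node gives a distribution $p$ of the same form on fewer candidates. We bound its relaxation time with canonical paths, following Jerrum and Sinclair [18].

View two rankings $\sigma,\sigma'$ as perfect matchings. Process the alternating cycles of their union in order of their least candidates. Label a cycle, starting at its least candidate, so that $\sigma(i_r)=j_r$ and $\sigma'(i_r)=j_{r+1}$, with indices modulo $k$. Swap $i_1$ with $i_2$, then $i_2$ with $i_3$, and so on. The whole path has at most $n$ steps.

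Let $\beta$ be the ranking after $s\le k-2$ swaps in the current cycle. Define a companion $\beta'$ on this cycle by
$$\beta'(i_r)=j_r\ \ (r\le s),\qquad\beta'(i_r)=j_{r+1}\ \ (s<r<k),\qquad\beta'(i_k)=j_{s+1}.$$
Elsewhere, $\beta'$ follows whichever of $\sigma,\sigma'$ is not followed by $\beta$, and it retains their common edges.

Exchanging the values $\beta(i_{s+1})$ and $\beta'(i_k)$ restores the multiset union of $\sigma$ and $\sigma'$. Hence $p(\sigma)p(\sigma')\le R^2p(\beta)p(\beta')$. The data $(\beta,\beta',i_{s+1},i_k)$ also determine $(\sigma,\sigma')$. Indeed, $\beta$ equals $\sigma'$ on earlier cycles and $\sigma$ on later ones, and on the current cycle $\sigma'(i_k)=\beta(i_{s+1})$.

It follows that the paths leaving $\beta$ have total weight at most $n^2R^2p(\beta)$. Each swap from $\beta$ has stationary flow at least $p(\beta)/(n^2R^2)$. Cauchy–Schwarz along the paths gives $\operatorname{Var}_p(f)\le n^5R^4\mathcal E_p(f)$.

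A swap changes probability by a factor of at most $R^2$, so each child of a node has conditional probability at least $1/(nR^2)$. By Lemma 1, $p_q$ is strongly $3n^6R^6$-mixing. Finally, $p_q(\sigma)\ge R^{-n}/n!\ge e^{-\tau}$, so Theorem 5 applies. ∎

Thus positions of $O(b\log n)$ shares are covered in polynomial time. In the permanent reduction of [5], subtracting a common position leaves $R<2$.

### 6.2 Pair Betting

The security $\langle i>j\rangle$ pays \$1 if $i$ finishes ahead of $j$. The reduction in [5] buys $b\ln n!$ shares of each security in an acyclic family.

**Corollary 9.** *Suppose that $q$ consists of an acyclic family of pair bets, each with at least $b\ln n!$ shares. For a sufficiently large polynomial $\tau$,*
$$\mathbb E_{\sigma\sim p_q}|S(q,\sigma)-b\ln p_q(\sigma)|\le b\big(\varepsilon+e^{-\Omega(n\log n)}\big).$$

*Proof.* Let $W$ be the set of rankings that win every bet. It is the set of linear extensions of a partial order, and $p_q$ is uniform on it. The adjacent-swap chain on linear extensions has polynomial relaxation time [21]. Our chain proposes each adjacent swap with probability at least $n^{-2}$, and fixing the first finishers leaves a smaller partial order. So the uniform distribution on $W$ is $\tau$-mixing.

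Removing one constraint $\langle i>j\rangle$ increases the number of consistent rankings by a factor of at most $2^n$. To see this, move $i$ and all its required predecessors to the front, preserving relative orders. This restores the constraint, and the map is at most $2^n$-to-one. Each lost bet reduces a ranking's weight by a factor of at least $n!$. Summing over sets of lost bets gives
$$\frac{p_q(\Omega\setminus W)}{p_q(W)}\le\Big(1+\frac{2^n}{n!}\Big)^{n^2}-1=e^{-\Omega(n\log n)}.$$
Apply Theorem 7 and the remark following it. ∎

### 6.3 Boolean Betting

Encode the events by $z\in\{-1,1\}^n$. Bets on two events produce a distribution
$$p_q(z)\propto\exp\big(\tfrac12z^{\mathsf T}Jz+h^{\mathsf T}z\big).$$

**Corollary 10.** *If $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\gamma$ and $\tau\ge n/\gamma$, then $p_q$ is strongly $\tau$-mixing, for every $h$. Hence Theorem 5 applies, as does Theorem 7 with $\mathcal I=0$.*

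*Proof.* Adding a multiple of the identity to $J$ does not change $p_q$, so assume $0\preceq J\preceq(1-\gamma)I$. Eldan, Koehler, and Zeitouni [10] prove that, for every $h$, such a distribution satisfies
$$\gamma\operatorname{Var}(f)\le\sum_i\mathbb E\operatorname{Var}(f\mid z_{-i}).$$
The right side equals $n\,\mathcal E(f)$. Conditioning replaces $J$ by a principal submatrix and changes $h$. Tilting the next event changes only $h$. ∎

For spectral width greater than 1, approximate sampling from these distributions is NP-hard [11].

## 7 The Limits of Agreement

LMSR prices can be approximated in randomized polynomial time at *all* subset-betting states [19]. One might therefore hope to remove the bound on positions in Corollary 8 by using a better sampler. The next theorem rules this out for every algorithm. Properness forces a rule that is accurate at these tractable states to solve a hard problem at other states.

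Say that a rule *agrees with LMSR at $q$* if $|S(q,\sigma)-b\ln p_q(\sigma)|\le b/100$ whenever $p_q(\sigma)\ge1/4$. Call it *polynomially bounded* if $|S|/b$ is at most a polynomial in $n$, $|q|$, and $\max_\sigma|q(\sigma)|/b$.

**Theorem 11.** *Let $S$ be a proper market scoring rule for all circuit bets on rankings, computable to within $b/10$ in randomized polynomial time. Unless NP = RP, the following hold.*

1. *The rule does not agree with LMSR at all subset-betting states.*
2. *If it is polynomially bounded, it does not agree at all subset-betting states with positions in $[0,b\,g(n)]$, for any polynomial-time computable integer function $g(n)=\omega(\log n)$.*

*Proof.* Suppose that one of the claims fails. We distinguish unsatisfiable formulas from formulas with exactly one satisfying assignment, which implies NP = RP [27].

Let $\varphi$ have $k$ variables. By adding variables forced to zero, assume that its length is polynomial in $k$. Put $n=2k+1$. Encode $z\in\{0,1\}^k$ as the $n$-cycle $c(z)$ that starts at 1, visits the pairs $\{2,3\},\{4,5\},\ldots$ in turn, and orders the $i$th pair according to $z_i$. This encoding is injective and easy to invert.

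Take $L=2^n$ for part 1, and $L=\min\{g(n),n\}-1$ for part 2. Let $q^\varphi$ hold $bnL$ shares of the circuit that accepts the identity ranking and each $c(z)$ with $\varphi(z)=1$. This state can be constructed in polynomial time. We show that $S(q^\varphi,\mathrm{id})$ reveals whether $\varphi$ is satisfiable.

The analysis uses three subset-betting states. State $q^0$ holds $bL$ shares of every $\langle i|i\rangle$. If $\varphi$ has the unique solution $z$, let $\sigma=c(z)$. State $q^1$ adds to $q^0$ another $bL$ shares of every $\langle i|\sigma(i)\rangle$. State $q^2$ adds to $q^1$ another $b$ shares of $\langle1|1\rangle$.

The matchings $\mathrm{id}$ and $\sigma$ form a single alternating cycle. In each of the three states, a ranking that uses $r\ge1$ edges with no shares is determined by those edges, because the remaining graph is a union of paths. There are at most $n^{2r}$ such rankings, each of weight at most $e^{-rL}$ relative to the identity. Their total probability is thus at most $\xi=2n^2e^{-L}$ for large $n$. The rankings rejected by the circuit in $q^\varphi$ also have total probability at most $n!e^{-nL}\le\xi$.

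Up to mass $\xi$, therefore, $q^0$ is concentrated on the identity. On $(\mathrm{id},\sigma)$, state $q^1$ has probabilities $(1/2,1/2)$ and state $q^2$ has probabilities $(\lambda,1-\lambda)$, where $\lambda=e/(1+e)$.

Write $s=-S/b$, and let $B\ge1$ bound $|s|$ on the states in question. In part 1, the running time gives $B\le2^{\mathrm{poly}(n)}$. In part 2, $B\le\mathrm{poly}(n)$. In both cases, for large $n$,
$$\xi B\le1/1000. \tag{8}$$
If $p_q$ is within total variation distance $\xi$ of $\nu$, properness gives, among these states,
$$\mathbb E_\nu s(q,\cdot)\le\mathbb E_\nu s(q',\cdot)+0.004. \tag{9}$$
On the principal outcomes of $q^0,q^1,q^2$, agreement with LMSR puts $s$ within $0.012$ of the negative logarithms of the probabilities listed above.

If $\varphi$ is unsatisfiable, apply (9) with $q=q^\varphi$ and $q'=q^0$. This gives $s(q^\varphi,\mathrm{id})\le0.016$.

If $\varphi$ has one solution, put $x=s(q^\varphi,\mathrm{id})$ and $y=s(q^\varphi,\sigma)$. Apply (9) to the pairs $(q^\varphi,q^1)$ and $(q^2,q^\varphi)$ to obtain
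$$x+y\le2(\ln2+0.016),$$
$$\lambda x+(1-\lambda)y\ge-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)-0.016.$$
Eliminating $y$ gives $x>0.39$. An estimate of $x$ to within $0.1$ distinguishes the two cases. ∎

Part 2 and Corollary 8 place the threshold for subset betting at positions of order $b\log n$. The proof uses boundedness only through (8). So, unless NP = RP, agreement up to positions $b\ln R$ requires scores of magnitude $\Omega(bR/n^2)$ at states where LMSR's scores are $O(bn\log(nR))$. This is why a polynomial increase in traders' worst-case exposure cannot be avoided.

## 8 Conclusions

The hardness of computing LMSR prices does not prevent a fully combinatorial market from having LMSR's truthfulness, freedom from arbitrage, and loss bound. One polynomial-time scoring rule has these properties for every circuit bet and reproduces LMSR wherever the local chain mixes. Theorem 11 shows that, for a truthful market accepting all circuit bets, the existence of an approximation algorithm is not enough to permit such agreement.

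The rule may also be useful outside markets. It is a strictly proper loss for arbitrary unnormalized models, has an efficient unbiased estimator, and approximates the log-likelihood on mixing models.

Our polynomial bounds are large, and we have not optimized them. It remains to find the best dependence of running time and trader exposure on the mixing budget. It is also open whether a market restricted to subset and pair bets can agree with LMSR at every subset-betting state, since Theorem 11 uses a general circuit security.
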